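# The exact noise threshold for graph-structured activation patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary activation pattern is drawn from an Ising model on a weighted graph and observed in Gaussian noise of variance $\sigma^2$. Sharpnack and Singh gave a sufficient condition, in terms of the Laplacian spectrum, for recovering the pattern with vanishing mean square error. We give a condition that is necessary and sufficient on every sequence of weighted graphs: the random-cluster component of a typical node must be much larger than $\sigma^2$. Whenever any estimator is consistent, so is the one that averages the measurements over the nodes most correlated with each node. It follows that an Ising pattern has the same noise threshold as a Gaussian pattern with the same covariance. Our risk bounds have universal constants, and the exponents in the upper bounds are optimal. We compute the threshold for trees, lattices and random graphs, and exhibit graphs on which the Laplacian eigenbasis misses it by a factor $\sqrt{p/\log p}$, where $p$ is the number of nodes.

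## 1 Introduction

When the activity at each node of a network is masked by noise, it can be recovered only by pooling measurements across nodes. We study the model of Sharpnack and Singh [23]. Let $G=(V,E)$ be a graph on $p$ nodes with edge weights $W_{ij}>0$ and Laplacian $\mathbf L$. We observe
$$y_i=x_i+\zeta_i,\qquad i\in V,\tag{1}$$
where the $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables and the pattern $\mathbf x\in\{0,1\}^p$ has the Ising distribution
$$\mathbb P(\mathbf x)\propto\exp\Big(-\sum_{ij\in E}W_{ij}(x_i-x_j)^2\Big)=\exp(-\mathbf x^T\mathbf L\mathbf x).\tag{2}$$
The graph is known. An estimator is judged by its Bayes mean square error (MSE), $R_B(\widehat{\mathbf x})=\frac1p\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2$, and is *consistent* if this tends to zero.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\mathbf L$. The main theorem of [23] shows that the *eigenmap estimator*, which projects $\mathbf y$ onto the first $k$ eigenvectors, satisfies
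$$R_B\le\min\Big(1,\frac{2}{\lambda_{k+1}}\Big)+\frac{k\sigma^2}{p}+e^{-p}.\tag{3}$$
The question raised there is how much noise can be tolerated on a given graph. The bound (3) answers it from one side only, and for one estimator.

We answer the question for all graphs and all estimators. An Ising pattern can be generated by drawing a random partition of the nodes, the Fortuin–Kasteleyn (FK) clusters, and labelling each cluster by a fair coin. Let $\mathcal C_\bullet$ be the cluster of a uniformly random node. We prove that

> *consistent recovery is possible if and only if $\sigma^2/|\mathcal C_\bullet|\to0$ in probability.*

Nothing is assumed about degrees, expansion or the size of the weights, and no logarithmic factor is lost.

Necessity is easy, since not even an oracle that knows the clusters can label a small one. The difficulty is sufficiency, because the clusters are random and unobserved. Large clusters alone do not help: if they formed a uniformly random bisection, recovery would be impossible already at $\sigma^2=1$. We show that in an Ising model, large clusters force a typical node to agree, with high probability, with each of many *fixed* other nodes.

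Section 2 reviews earlier work. Section 3 states the risk bounds and the threshold, and Section 4 compares binary with Gaussian patterns. Section 5 treats examples, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Related work

The closest work is [23]. Much of the later theory of denoising on graphs is minimax rather than Bayesian. It treats Laplacian smoothness classes under conditions on the spectrum [17] and total variation classes on grids and general graphs [13, 20, 22]. In particular, [22] shows that linear smoothers, including the eigenmap estimator, are suboptimal over total variation classes. These results do not determine the threshold under the prior (2), and we know of no earlier condition that is necessary and sufficient on general graphs.

Percolation gives impossibility results for recovery from noisy *edge* measurements [1]. Edge measurements with an Ising prior on random regular graphs are analysed by the cavity method in [4]. Galicza and Pete [9] use FK cluster sizes to bound what a sparse set of spins reveals about a function of the configuration. Our lower bounds also condition on the clusters.

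Our upper bounds draw on several earlier ideas. Lemma 1 rests on a positive-temperature relative of the multiflow theorem of Lovász and Cherkassky [19, 3], which we prove by exploring paths in the manner of Aizenman [2]. For totally positive Gaussian vectors, related comparisons with the largest pairwise correlations appear in [18]. Lemma 2 is a positive-temperature form of the monogamy inequality for minimum cuts [12], and its proof uses the four-replica transformation of Ellis and Monroe [7]. The merging argument for Lemma 4 is of a kind familiar from network reliability [15].

## 3 Recovering binary graph-structured patterns

The FK measure draws a set $\omega\subseteq E$ of *open* edges with probability proportional to $2^{c(\omega)}\prod_{e\in\omega}(e^{W_e}-1)$, where $c(\omega)$ is the number of components, or *clusters*, of $(V,\omega)$. Giving the clusters independent uniform labels in $\{0,1\}$ produces a pattern with law (2) [6, 11]. For $t>0$ define
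$$\Delta(t)=\mathbb E\min\Big(1,\frac{t}{|\mathcal C_\bullet|}\Big)=\frac1p\,\mathbb E\sum_{\text{clusters }\mathcal C}\min(|\mathcal C|,t).\tag{4}$$
Then $\Delta(t)\ge\min(1,t/p)$. Also set
$$\varphi(t)=\min\big\{1,\ t\,e^{6\sqrt{\log(1/t)}}\big\}\quad(0<t\le1),\qquad\varphi(t)=1\quad(t>1),$$
so that $\varphi(t)=t^{1-o(1)}$ as $t\to0$. Both $\Delta$ and $\varphi$ are nondecreasing, and multiplying the argument by $b\ge1$ multiplies either one by at most $b$. Logarithms are natural, and $C,c$ denote positive universal constants.

Write $s_i=2x_i-1$ and $\tau_{ij}=\mathbb E s_is_j\in[0,1]$. Let $B_m(i)$ consist of the $m$ nodes $j$ with the largest $\tau_{ij}$, including $i$ itself, with ties broken arbitrarily. Our estimator and its binarized version are
$$(\widehat{\mathbf x}_m)_i=\frac1m\sum_{j\in B_m(i)}y_j,\qquad(\widehat{\mathbf x}'_m)_i=\mathbf 1\{(\widehat{\mathbf x}_m)_i>1/2\}.\tag{5}$$

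**Theorem 1.** *For every weighted graph, every $\sigma^2>0$ and every integer $1\le m\le p$,*
$$R_B(\widehat{\mathbf x}_m)\le C\varphi(\Delta(m))+\frac{\sigma^2}{m},\qquad R_B(\widehat{\mathbf x}'_m)\le C\varphi(\Delta(m))+e^{-m/(32\sigma^2)}.$$

Unlike (3), this bias-variance bound has a converse. Let $R^*$ be the least Bayes MSE of any estimator, and $R_{\rm lin}$ the least Bayes MSE of an affine estimator.

**Theorem 2.** *For every weighted graph and every $\sigma^2>0$, with $\delta=\Delta(\sigma^2)$,*
$$\frac\delta8\,e^{-1/(2\delta)}\le R^*\le C\varphi(\delta)\log\frac e\delta,\qquad\qquad\frac\delta5\le R_{\rm lin}\le C\varphi(\sqrt\delta).$$
*If $\delta<1$, the two upper bounds are achieved by $\widehat{\mathbf x}'_m$ and $\widehat{\mathbf x}_m$ respectively, for suitable $m$. Their exponents are optimal: there are instances with arbitrarily small $\delta$ for which $R^*\ge c\delta$ and $R_{\rm lin}\ge c\sqrt\delta$.*

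All four bounds depend on the graph only through $\delta$, so the threshold follows at once.

**Corollary 1.** *For any sequence of weighted graphs and noise variances, the following are equivalent:*

1. *Some estimator is consistent.*
2. *The estimator $\widehat{\mathbf x}_m$ is consistent for some choice of $m$.*
3. *$\sigma^2/|\mathcal C_\bullet|\to0$ in probability, that is, $\Delta(\sigma^2)\to0$.*

In particular, changing the noise variance by a constant factor never affects consistency.

Theorem 1 is proved by passing from clusters to correlations through entropy. For $T\subseteq V$, let $H(T)$ be the Shannon entropy of $s_T=(s_u)_{u\in T}$. The first lemma says that spins of low entropy have highly correlated partners.

**Lemma 1.** *For every $T\subseteq V$ with $|T|\ge2$,*
$$\sum_{u\in T}\ \min_{v\in T\setminus u}(1-\tau_{uv})\le4H(T).$$

Let $\mu_T$ be the law of $s_T$. For $S\subseteq T$, let $z^S\in\{\pm1\}^T$ equal $-1$ exactly on $S$, and define the cost of $S$ by
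$$f(S)=\log\frac{\mu_T(z^\emptyset)}{\mu_T(z^S)}.$$
When $T=V$ this is the weight of a cut. For smaller $T$ it need not be a cut function, but it retains the following property of one. We write $u$ for $\{u\}$.

**Lemma 2.** *For $S\subseteq T$ and $u\in T$, let $I_u(S)=f(u)+f(S)-f(S\triangle u)$. Then $I_u(S)\ge0$ and $\sum_{u\in T}I_u(S)\le4f(S)$.*

This limits how fast entropy grows as random nodes are added to $T$, and yields the next bound.

**Lemma 3.** *For $1\le n\le p$, the average $H_n$ of $H(T)$ over all sets $T$ of size $n$ satisfies*
$$H_n\le Cn\,\varphi(\Delta(p/n)).$$

To compare our bounds with (3), we relate $\Delta$ to the Laplacian spectrum.

**Lemma 4.** *For $0\le k<p$ and $t>0$, we have $\Delta(t)\le2kt/p+2e^{-\lambda_{k+1}/8}$.*

By Theorem 2, for every $\epsilon\in(0,1)$ there is therefore a constant $C_\epsilon$ such that
$$\min_mR_B(\widehat{\mathbf x}'_m)\le C_\epsilon\min_k\Big(e^{-\lambda_{k+1}/8}+\frac{k\sigma^2}p\Big)^{1-\epsilon}.$$
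At the price of the exponent $1-\epsilon$, the term $2/\lambda_{k+1}$ in (3) has become exponentially small.

**Remark:** Approximate samples from (2) can be drawn in polynomial time on any graph [14, 21], so all the $\tau_{ij}$ can be estimated to within $\epsilon$ in polynomial time. Using such estimates in (5) adds only $O(\epsilon)$ to the bounds of Theorem 1; see (11).

## 4 Comparison with Gaussian graph-structured patterns

Let $\nu_1,\dots,\nu_p$ be the eigenvalues of $\operatorname{Cov}(\mathbf x)$. The best affine estimator has MSE
$$R_{\rm lin}=\frac1p\sum_i\frac{\nu_i\sigma^2}{\nu_i+\sigma^2}.$$
This is also the optimal MSE for a Gaussian pattern with the same covariance. Hence Theorem 2 gives a spectral form of the threshold.

**Corollary 2.** *An Ising pattern can be recovered consistently if and only if the Gaussian pattern with the same covariance can be, that is, if and only if $\frac1p\sum_i\min(\nu_i,\sigma^2)\to0$.*

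The threshold is also attained by a projection estimator, provided the basis is changed. Let $\nu'_1\ge\dots\ge\nu'_p$ be the eigenvalues of $\mathbb E\mathbf x\mathbf x^T$, and project $\mathbf y$ onto the $k$ leading eigenvectors. The MSE is $\frac1p(\sum_{i>k}\nu'_i+k\sigma^2)$. By Ky Fan's principle no orthogonal projection of rank $k$ does better, so this estimator satisfies (3) for every $k$. For the best $k$ its MSE is $\frac1p\sum_i\min(\nu'_i,\sigma^2)$. This is at most twice the MSE of any linear estimator, including $\widehat{\mathbf x}_m$.

## 5 Exact noise thresholds for some simple graphs

In this section $p\to\infty$ and $\sigma^2\ge1$, and the edge weight $w$ may depend on $p$.

### 5.1 Hierarchical structure

In the hierarchical model of [23, Corollary 1], connected components have $O(p^\gamma)$ nodes. By our Corollary 1, the sufficient condition $\sigma^2=o(p^\gamma)$ found there is also necessary. On a tree, the threshold is doubly exponential in the edge weight.

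**Corollary 3.** *On the complete binary tree with edge weight $w$, consistent recovery is possible if and only if $\sigma^2=o(p)$ and $\log(2\sigma^2)=o(e^w)$.*

### 5.2 Lattice structure

The lattice result of [23] lets the dimension grow with $p$. We treat fixed dimension.

**Corollary 4.** *On the $d$-dimensional torus with $p=n^d$ nodes and edge weight $w$, consistent recovery is possible if and only if*

- *$\sigma^2=o(\min(p,e^w))$, when $d=1$;*
- *$\sigma^2=o(p)$ and $w\to\infty$, when $d\ge2$ is fixed.*

### 5.3 Erdős–Rényi structure

For edge probability $q_p=p^{\gamma-1}$, the condition stated in [23] is $\sigma^2=o(p^\gamma)$. The true threshold does not depend on $\gamma$.

**Corollary 5.** *On the Erdős–Rényi graph with edge probability $q_p$ and unit weights, $R^*\to0$ in probability if and only if $\sigma^2=o(p)$ and $pq_p\to\infty$.*

### 5.4 Heterogeneous structure

The gap between (3) and the threshold is not only a matter of analysis. Consider the disjoint union of two graphs. The first is a cycle on $p/2$ nodes with weight $2\log p$. The second consists of two unit-weight cliques $A,B$ of size $p/4$, with every pair in $A\times B$ joined by an edge of weight $16/p^2$.

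**Corollary 6.** *On this graph, consistent recovery is possible if and only if $\sigma^2=o(p)$. The eigenmap estimator, for any choice of $k$, is consistent only if $\sigma^2=o(\sqrt{p\log p})$.*

## 6 Discussion

For the prior (2), the noise threshold is the size of a typical FK cluster. An oracle that sees the clusters, the Bayes rule, and a local average that uses only pairwise correlations are consistent in exactly the same cases.

We have determined the threshold rather than the exact risk, and have not optimized constants. We do not know whether the factor $e^{6\sqrt{\log(1/t)}}$ in $\varphi$ can be removed. The proofs use nonnegative weights and the symmetry between the two labels. Priors with external fields, more labels or higher-order interactions are not covered.

## Appendix

Put $\theta_e=\tanh(W_e/2)$. The spins $s$ have law proportional to $\exp(\frac12\sum_{ij\in E}W_{ij}s_is_j)$, or equivalently to $\prod_{ij\in E}(1+\theta_{ij}s_is_j)$. We use three classical facts.

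- **(F1)** [11, Ch. 3] The FK measure stochastically dominates independent percolation with edge probabilities $\theta_e$, and equals it on a tree. It is dominated by independent percolation with probabilities $1-e^{-W_e}$.
- **(F2)** [10] Let $\langle\cdot\rangle_F^z$ be expectation in the Ising model with edge set $F\subseteq E$, conditioned on $s_T=z$, and write $+$ for $z^\emptyset$. Then $|\langle\prod_{v\in B}s_v\rangle_F^z|\le\langle\prod_{v\in B}s_v\rangle_F^+$ for all $B\subseteq V$.
- **(F3)** [16] Marginals of the Ising measure are log-supermodular: $\mu_T(z)\mu_T(z')\le\mu_T(z\wedge z')\mu_T(z\vee z')$.

Let $\kappa(T)$ be the number of clusters meeting $T$. The cluster construction gives
$$\mu_T(z^S)=\mathbb E\big[2^{-\kappa(T)}\mathbf 1\{\text{no cluster meets both }S\text{ and }T\setminus S\}\big].$$
Thus $f(S)=f(T\setminus S)\ge0$ and $f(T)=0$. Put $H_\infty(T)=-\log\mu_T(+)=-\log\mathbb E2^{-\kappa(T)}$, and let $\mathsf S=\{u\in T:s_u=-1\}$. By the definition of entropy,
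$$\mathbb Ef(\mathsf S)=H(T)-H_\infty(T)\le H(T).\tag{6}$$

Let $\mathbb Q$ be the FK measure reweighted by $2^{-\kappa(T)}$. Then $e^{-f(u)}$ is the $\mathbb Q$-probability that the cluster of $u$ meets $T$ only in $u$. The relative entropy of $\mathbb Q$ with respect to the FK measure equals $H_\infty(T)-(\log2)\mathbb E_{\mathbb Q}\kappa(T)$, and is nonnegative. Together with Jensen's inequality, this gives
$$\sum_{u\in T}e^{-f(u)}\le\mathbb E_{\mathbb Q}\kappa(T)\le\frac{H_\infty(T)}{\log2}\le\mathbb E\kappa(T).\tag{7}$$

**Proof of Lemma 1:** We construct a random list of pairs of nodes of $T$, and show that $f(S)$ is at least twice the expected number of pairs separated by $S$.

*Step 1: expansion.* Fix $S\subseteq T$ and $z=z^S$. For $\eta\subseteq E$, let $\partial\eta$ be its set of odd-degree nodes, and put $\theta^\eta=\prod_{e\in\eta}\theta_e$ and $\chi(\eta)=\prod_{u\in\partial\eta\cap T}z_u$. For $F\subseteq E$ and $B\subseteq V\setminus T$, expanding the product over edges gives
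$$Z_F^z(B):=2^{-|V\setminus T|}\sum_{s:\,s_T=z}\ \prod_{v\in B}s_v\prod_{ij\in F}(1+\theta_{ij}s_is_j)=\sum_{\eta\subseteq F:\ \partial\eta\setminus T=B}\theta^\eta\chi(\eta).$$
Set $N_F=Z_F^z(\emptyset)/Z_F^+(\emptyset)\in(0,1]$, so that $N_E=e^{-f(S)}$. For $e=ij\in F$,
$$Z^z_F(\emptyset)/Z^z_{F\setminus e}(\emptyset)=1+\theta_e\langle s_is_j\rangle^z_{F\setminus e}.$$
By (F2) this ratio is largest at $z=+$. Hence $N_F\le N_{F\setminus e}$.

*Step 2: exploration.* Draw $\eta\subseteq E$ with probability proportional to $\theta^\eta$, subject to $\partial\eta\subseteq T$. Fix an order on the edges. We reveal one edge at a time, learning whether it belongs to $\eta$, and write $F$ for the set of unrevealed edges. The process is either *idle* or carries a trail with a *start* $u\in T$ and a *tip* $w\notin T$. It begins idle.

- If idle, reveal the first unrevealed edge meeting $T$, and stop if there is none. If the edge is in $\eta$, start a trail at one of its endpoints $u\in T$, chosen by a fixed rule, and traverse the edge.
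- If there is a trail, reveal the first unrevealed edge at its tip. If the edge is in $\eta$, traverse it.
- Whenever a traversal ends at a node $v\in T$, record the pair $(u,v)$ and become idle within the same step. Here $v=u$ is allowed.

By induction, $B=\partial(\eta\cap F)\setminus T$ is empty when the process is idle and equals $\{w\}$ otherwise. So a trail always has an unrevealed edge of $\eta$ at its tip, and the process ends idle after at most $|E|$ steps. We freeze it when it stops. Given the history, $\eta\cap F$ has law proportional to $\theta^{\eta'}$ on the sets $\eta'\subseteq F$ with $\partial\eta'\setminus T=B$. The law of the list $\mathcal P$ of recorded pairs does not depend on $S$.

*Step 3: separated pairs are costly.* Index the state by time $t$, write $\mathcal H_t$ for the history, and put $N_t=N_{F_t}$. Define
$$(Y_t,\rho_t)=\begin{cases}\big(\chi(\eta\cap F_t),\ 1\big)&\text{if idle},\\[2pt]\big(z_u\chi(\eta\cap F_t),\ z_u\langle s_w\rangle^z_{F_t}/\langle s_w\rangle^+_{F_t}\big)&\text{with a trail from }u\text{ to }w.\end{cases}$$
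The denominator is positive, because $\eta\cap F_t$ contributes to $Z^+_{F_t}(\{w\})$. By (F2), $|\rho_t|\le1$. Since $\langle s_w\rangle_F^z=Z_F^z(\{w\})/Z_F^z(\emptyset)$, the conditional law in Step 2 gives
$$\mathbb E[Y_t\mid\mathcal H_t]=N_t\rho_t.$$

Let $\varepsilon_{t+1}=z_uz_v$ if step $t+1$ records $(u,v)$, and $\varepsilon_{t+1}=1$ otherwise. Removing an edge from an edge set multiplies $\chi$ by the values of $z$ at those endpoints that lie in $T$. Hence $Y_t=\varepsilon_{t+1}Y_{t+1}$ at every step. The next edge to be revealed is determined by $\mathcal H_t$, and therefore so is $N_{t+1}$. It follows that
$$\mathbb E[\varepsilon_{t+1}\rho_{t+1}\mid\mathcal H_t]=\rho_tN_t/N_{t+1}.$$
If $\varepsilon_{t+1}\ne1$ then $\rho_{t+1}=1$, so $\varepsilon_{t+1}\rho_{t+1}=\rho_{t+1}-(1-\varepsilon_{t+1})$ always. Using $\rho_t\le1$ and $N_t\le N_{t+1}$,
$$\begin{aligned}\mathbb E[1-\varepsilon_{t+1}\mid\mathcal H_t]&=\mathbb E[\rho_{t+1}-\rho_t\mid\mathcal H_t]+\rho_t\Big(1-\frac{N_t}{N_{t+1}}\Big)\\&\le\mathbb E[\rho_{t+1}-\rho_t\mid\mathcal H_t]+\log\frac{N_{t+1}}{N_t}.\end{aligned}$$
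Take expectations and sum over $t$. Since $\rho$ begins and ends at $1$, while $N$ begins at $e^{-f(S)}$ and never exceeds $1$,
$$\mathbb E\sum_{(u,v)\in\mathcal P}(1-z^S_uz^S_v)\le f(S)\qquad\text{for all }S\subseteq T.\tag{8}$$

*Step 4: averaging.* Apply (8) to $S=\mathsf S$, drawn independently of $\eta$. By (6),
$$\mathbb E\sum_{(u,v)\in\mathcal P}(1-\tau_{uv})\le H(T)-H_\infty(T).$$
Each incidence of an edge of $\eta$ with a node of $T$ is an end of exactly one recorded trail. So every $u\in\partial\eta$ belongs to a recorded pair of distinct nodes. Taking $S=\{u\}$ in $\mathbb E\chi(\eta)=N_E$ shows that $\mathbb P(u\in\partial\eta)=\frac12(1-e^{-f(u)})$.

Let $d_u=\min_{v\in T\setminus u}(1-\tau_{uv})\in[0,1]$. Distinct nodes $u,v\in T$ satisfy $1-\tau_{uv}\ge\frac12(d_u+d_v)$, so
$$\tfrac14\sum_{u\in T}(1-e^{-f(u)})\,d_u\le H(T)-H_\infty(T).$$
With (7), we conclude that $\sum_ud_u\le4H(T)-4H_\infty(T)+H_\infty(T)/\log2\le4H(T)$. ∎

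**Proof of Lemma 2:** For disjoint $A,B\subseteq T$, put $I(A,B)=f(A)+f(B)-f(A\cup B)$. By (F3), $I(A,B)\ge0$. We claim that for every partition of $T$ into possibly empty sets $A_1,\dots,A_4$,
$$\sum_{r=1}^4f(A_r)\le f(A_3\cup A_4)+f(A_2\cup A_4)+f(A_2\cup A_3).\tag{9}$$

Take four independent copies of the spins. Each node $v$ then carries a vector $\vec s_v\in\{\pm1\}^4$, and the joint weight is $\exp(\frac12\sum_{ij\in E}W_{ij}\,\vec s_i\cdot\vec s_j)$. Let $a_r=(1,1,1,1)-2e_r$, where $e_r$ is the $r$th standard basis vector. The vectors $a_r/2$ form an orthonormal basis, and we express each $\vec s_v$ in it. Inner products are unchanged, and $\{\pm1\}^4$ becomes
$$\{\pm2e_r:1\le r\le4\}\ \cup\ \{\xi\in\{\pm1\}^4:\xi_1\xi_2\xi_3\xi_4=1\}.$$
Every monomial has a nonnegative sum over each of these two sets. For the first this is immediate, and for the second it holds because a character sums to $0$ or $8$ over a group of order $8$.

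Now expand the exponential and sum over the nodes outside $T$. This shows that the joint probability of four configurations on $T$ is an absolutely convergent power series, with nonnegative coefficients, in the new coordinates of $(\vec s_u)_{u\in T}$.

The quadruple $(z^{A_1},z^{A_2},z^{A_3},z^{A_4})$ has $\vec s_u=a_r$ on $A_r$, with new coordinates $2e_r\ge0$. The quadruple $(z^T,z^{A_3\cup A_4},z^{A_2\cup A_4},z^{A_2\cup A_3})$ has $\vec s_u=a_1$ on $A_1$ and $\vec s_u=-a_r$ on $A_r$ for $r\ge2$. Its new coordinates have the same absolute values as those of the first quadruple, so its probability is no larger. As $f(T)=0$, this is (9).

Since $f(A_1)=f(A_2\cup A_3\cup A_4)$, inequality (9) can be rewritten as
$$I(A_2,A_4)+I(A_3,A_4)\le I(A_2\cup A_3,A_4).$$
For $u\in T\setminus S$ we have $I_u(S)=I(u,S)\ge0$, and induction gives
$$\sum_{u\in T\setminus S}I_u(S)\le I(T\setminus S,S)=2f(S).$$
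For $u\in S$, the symmetry of $f$ gives $I_u(S)=I(u,T\setminus S)\ge0$, and these terms likewise sum to at most $2f(S)$. ∎

**Proof of Lemma 3:** Put $\epsilon=\Delta(p/n)$, $\ell=\log(1/\epsilon)$, $a=n\epsilon\in[1,n]$ and $K=8+\sqrt{8\ell}$. If $T$ is a uniformly random set of size $j\le n$, independent of the clusters, a union bound within each cluster gives
$$\mathbb E\kappa(T)\le\mathbb E\sum_{\mathcal C}\min(1,n|\mathcal C|/p)=a.$$

Let $h(t)$ be the entropy of a binary variable with log-odds $t$, and let $g(t)=(1+t)e^{-t}$. Then
$$h(t)=\log(1+e^{-|t|})+\frac{|t|}{1+e^{|t|}}\le g(|t|).$$
On $[0,\infty)$, the function $g$ is decreasing, $g\le1$ and $tg(t)\le1$. For all $b,I\ge0$ we claim that
$$h(b-I)\le\frac{2I}K+e^{K-b}+e\,g(b).\tag{10}$$
If $b\le K$, the second term is at least $1$. If $b>K$, there are three cases.

- For $I\ge b/2$, the first term is at least $1$.
- For $1\le I<b/2$, we have $h(b-I)\le g(b/2)\le2/b\le2I/K$.
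- For $I<1$, we have $h(b-I)\le g(b-1)\le e\,g(b)$.

This proves (10). Moreover $g(b)\le\epsilon+\ell e^{-b}$, because $1+b-\ell\le e^{b-\ell}$.

Given the spins on $T\setminus u$, the log-odds of $s_u$ equal, up to sign, $f(\mathsf S\triangle u)-f(\mathsf S)=f(u)-I_u(\mathsf S)$. Hence
$$H(T)-H(T\setminus u)=\mathbb E\,h\big(f(u)-I_u(\mathsf S)\big).$$
Apply (10), sum over $u$, and use Lemma 2, (6) and (7):
$$\sum_{u\in T}\big(H(T)-H(T\setminus u)\big)\le\frac8KH(T)+(e^K+e\ell)\,\mathbb E\kappa(T)+e\epsilon|T|.$$
Put $\alpha=8/K\le1$ and $D=a(e^K+e\ell+e)$. Averaging over all $T$ of size $j\le n$ yields
$$j(H_j-H_{j-1})\le\alpha H_j+D.$$
Thus $\Gamma_j=H_j+D/\alpha$ satisfies $\Gamma_{j-1}\ge(1-\alpha/j)\Gamma_j\ge(1-1/j)^\alpha\Gamma_j$, and so $j^{-\alpha}\Gamma_j$ is nonincreasing for $1\le j\le n$. Compare $j=n$ with $j=\lceil a\rceil$, where $H_j\le j\log2\le2a$. This gives
$$H_n\le\Big(2a+\frac D\alpha\Big)\Big(\frac na\Big)^\alpha=a\Big(2+\frac K8(e^K+e\ell+e)\Big)e^{8\ell/K}\le Ca\,e^{6\sqrt\ell},$$
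since $8\ell/K\le\sqrt{8\ell}$ and $2\sqrt8<6$. As $H_n\le n$ also holds, the lemma follows. ∎

**Proof of Theorem 1:** Let $r_i=\max_{j\in B_m(i)}(1-\tau_{ij})$ and $\bar r=\frac1p\sum_ir_i$. Since $\mathbb P(x_i\ne x_j)=(1-\tau_{ij})/2$, the fraction $\beta_i$ of nodes in $B_m(i)$ that disagree with $i$ has mean at most $r_i/2$.

The error of $\widehat{\mathbf x}_m$ at $i$ is $\pm\beta_i$ plus independent $\mathcal N(0,\sigma^2/m)$ noise, and $\beta_i^2\le\beta_i$. The binarized estimator errs only if $\beta_i\ge1/4$ or the noise is at least $1/4$ in the wrong direction. By Markov's inequality and the Gaussian tail bound,
$$R_B(\widehat{\mathbf x}_m)\le\frac{\bar r}2+\frac{\sigma^2}m,\qquad R_B(\widehat{\mathbf x}'_m)\le2\bar r+e^{-m/(32\sigma^2)}.\tag{11}$$

It remains to show that $\bar r\le C\varphi(\Delta(m))$. If $m\ge p/2$, then $\Delta(m)\ge1/2$ and this is trivial. Otherwise let $n=\lceil p/(2m)\rceil\ge2$, and let $T$ be a uniformly random set of size $n$. Given $i\in T$, the set $T\setminus i$ misses $B_m(i)$ with probability at least
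$$1-\frac{(n-1)(m-1)}{p-1}\ge\frac12.$$
On that event, $\min_{v\in T\setminus i}(1-\tau_{iv})\ge r_i$. Averaging Lemma 1 over $T$ therefore gives $n\bar r/2\le4H_n$. By Lemma 3 and $p/n\le2m$, we obtain $\bar r\le C\varphi(\Delta(2m))\le2C\varphi(\Delta(m))$. ∎

**Proof of Theorem 2:** *Upper bounds.* These are trivial if $\delta=1$, so assume $\delta<1$. Then $\sigma^2\le p\delta$. Note that $\bar r=0$ in (11) when $m=1$.

For $\widehat{\mathbf x}_m$, take $m=\lceil\sigma^2/\sqrt\delta\rceil\le p$. Then $\sigma^2/m\le\sqrt\delta\le\varphi(\sqrt\delta)$. If $m\ge2$, then $m\le2\sigma^2/\sqrt\delta$, so $\Delta(m)\le2\sqrt\delta$ and Theorem 1 gives the bound.

For $\widehat{\mathbf x}'_m$, we may assume $\delta\le e^{-36}$, since otherwise $\varphi(\delta)=1$. Take $m=\lceil32\sigma^2\log(1/\delta)\rceil\le p$. Then $e^{-m/(32\sigma^2)}\le\delta$. If $m\ge2$, then $m\le64\sigma^2\log(1/\delta)$, so $\varphi(\Delta(m))\le64\varphi(\delta)\log(1/\delta)$.

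*Lower bounds.* Reveal $\omega$ to the estimator. The cluster labels are then independent fair bits. Let $p_0,p_1$ be the densities of the observations on a cluster $\mathcal C$ under its two labels. By Cauchy–Schwarz, the expected posterior variance of the label is
$$\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\Big(\int\sqrt{p_0p_1}\Big)^2=\frac14e^{-|\mathcal C|/(4\sigma^2)}.\tag{12}$$
By (4), $\delta\le\mathbb P(|\mathcal C_\bullet|\le2\sigma^2/\delta)+\delta/2$. Hence $R^*\ge\frac\delta8e^{-1/(2\delta)}$.

Given $\omega$, the best affine estimator has error $\sigma^2/(4\sigma^2+|\mathcal C|)\ge\frac15\min(1,\sigma^2/|\mathcal C|)$ at each node of $\mathcal C$. Hence $R_{\rm lin}\ge\delta/5$.

*Optimality of the exponents.* Take a path with weight $w$ and $\sigma^2=1$. Put $q=1-\tanh(w/2)$ and let $p\to\infty$. By (F1), $\delta\to q$ and $\tau_{ij}=(1-q)^{|i-j|}$.

The two neighbours of an interior node disagree with probability at least $q/2$. In that case its label is fair even given all other labels. So (12), for a single node, gives $R^*\ge cq$.

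The covariance is a Toeplitz matrix with symbol
$$\psi(t)=\frac14\cdot\frac{q(2-q)}{q^2+2(1-q)(1-\cos t)},$$
which is at least $1/8$ for $|t|\le\sqrt q$. By Szegő's limit theorem, $R_{\rm lin}\to\frac1{2\pi}\int_{-\pi}^\pi\frac{\psi}{1+\psi}\ge\frac{\sqrt q}{9\pi}$. ∎

**Proof of Lemma 4:** Since $\Delta(t)=t\Delta(1)$ for $t<1$, we may assume $t\ge1$. Let $\Phi=\sum_{\mathcal C}\min(|\mathcal C|,t)$, which cannot increase when edges are opened. Starting with no open edges, open each edge $e$ independently at rate $W_e$. As $\theta_e\ge1-e^{-W_e/2}$, (F1) shows that $p\Delta(t)$ is at most the mean of $\Phi$ at time $1/2$.

Let $\Psi$ be $\Phi$ plus the number of clusters. Then $\Phi\le\Psi\le2\Phi$, initially $\Psi=2p$, and each merger lowers $\Psi$ by at least $1$. The matrix
$$\mathbf M=\sum_{\mathcal C}\frac{\min(|\mathcal C|,t)}{|\mathcal C|}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T$$
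is positive semidefinite, with trace $\Phi$ and norm at most $t$. Also $\mathbf L\succeq\lambda_{k+1}(\mathbf I-\mathbf P)$, where $\mathbf P$ projects onto the first $k$ eigenvectors. So mergers occur at rate
$$\frac12\sum_{\mathcal C}\mathbf 1_{\mathcal C}^T\mathbf L\mathbf 1_{\mathcal C}\ge\frac12\operatorname{tr}(\mathbf L\mathbf M)\ge\frac{\lambda_{k+1}}2(\Phi-kt)\ge\frac{\lambda_{k+1}}4(\Psi-2kt).$$
By Grönwall's inequality, $\mathbb E\Psi\le2kt+2pe^{-\lambda_{k+1}/8}$ at time $1/2$. ∎

In the remaining proofs we apply Theorem 2 with $\delta=\Delta(\sigma^2)$. The condition $\sigma^2=o(p)$ is always necessary, so we assume it. As $\sigma^2\ge1$, the quantity $\delta$ is at least the expected fraction of singleton clusters among the nodes.

**Proof of Corollary 3:** Edges are closed independently with probability $q=2/(e^w+1)\in[e^{-w},2e^{-w}]$. Every cluster other than that of the root hangs below a closed edge. There are $(p+1)2^{-j}$ nodes whose subtree has $2^j-1$ nodes. Hence
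$$\delta\le\frac{\sigma^2}p+2q\sum_{j\ge1}\min(1,\sigma^22^{-j})\le\frac{\sigma^2}p+2q(\log_2\sigma^2+2).$$
Conversely, let $J=\lfloor\log_2(\sigma^2+1)\rfloor$. A leaf lies in a cluster of size at most $\sigma^2$ if one of the first $J$ edges above it is closed. At least half the nodes are leaves, so $\delta\ge\frac12(1-(1-q)^J)$. ∎

**Proof of Corollary 4:** Let $d=1$. By (F1), the expected number of clusters is at most $1+2pe^{-w}$, so $\delta\le\sigma^2(1/p+2e^{-w})$. Conversely, suppose that on each side of a node one of the nearest $\lceil\sigma^2\rceil$ edges is closed. Its cluster then has at most $3\sigma^2$ nodes. By (F1) again, $\delta\ge\frac13(1-\exp(-\sigma^2e^{-w}))^2$.

Let $d\ge2$. A node forms a singleton cluster with probability at least $e^{-2dw}$, so $w\to\infty$ is necessary. For sufficiency we use the following result of [5]: for each $\epsilon>0$, independent site percolation with parameter close enough to $1$ has a cluster filling a fraction at least $1-\epsilon$ of the box $[n]^d$, with probability tending to one. Call a site open if its $d$ forward edges are open. By (F1), the open sites dominate site percolation with parameter $\tanh^d(w/2)\to1$. Hence $|\mathcal C_\bullet|/p\to1$ in probability, and $\delta\to0$. ∎

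**Proof of Corollary 5:** By Theorem 2, $R^*\to0$ in probability exactly when $\mathbb E_G\delta\to0$. If $pq_p$ is bounded along a subsequence, the expected fraction of isolated nodes stays bounded away from zero along it. Now suppose $pq_p\to\infty$. Averaged over $G$, the set $\omega$ dominates an Erdős–Rényi graph with edge probability $q_p\tanh(1/2)$. Its mean degree diverges, so its largest component contains a fraction $1-o(1)$ of the nodes with high probability [8]. Hence $\mathbb E_G\delta\to0$. ∎

**Proof of Corollary 6:** By (F1), with probability $1-o(1)$ each of $A$, $B$ and the cycle lies within a single cluster. So $\delta\le4\sigma^2/p+o(1)$, which proves the first claim.

The vector $\mathbf v=\mathbf 1_A-\mathbf 1_B$ is an eigenvector of $\mathbf L$ with eigenvalue $8/p$. With probability at least $e^{-1}$, no edge between $A$ and $B$ is open. Thus $|\mathbf v^T\mathbf x|=p/4$ with probability at least $1/(2e)-o(1)$.

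If all $k$ retained eigenvalues are below $8/p$, the estimate is orthogonal to $\mathbf v$. For large $p$ its MSE is then at least $\mathbb E(\mathbf v^T\mathbf x)^2/(p\|\mathbf v\|^2)\ge c$.

Otherwise every eigenvalue below $8/p$ is retained. The cycle has eigenvalues $8(\log p)\sin^2(2\pi j/p)$ for $0\le j<p/2$, so $k\ge c\sqrt{p/\log p}$. The MSE is then at least $k\sigma^2/p\ge c\sigma^2/\sqrt{p\log p}$. ∎
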